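# CAN SCALING BE TOO FAST TO UNDO AI-INDUCED DATA POLLUTION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A deployed model writes part of the corpus on which its larger successors are trained. Whether they correct its mistakes has been studied by postulating that quality rises with scale at every level of pollution. We drop this postulate and analyze the learning rule itself, for a class of monotone local classifiers that includes kernel smoothers and deep convolutional networks with fixed positive filters. Scale sets the learner's resolution, decoding is greedy, adoption is endogenous, and correct human data arrive in every generation. When model-written answers can form a majority of the corpus, we prove a sharp speed limit. Each learner has a critical factor $g_c\in(1,2]$. If resolution improves by a factor below $g_c$ per generation, the error tends to zero. If it improves by a factor above $g_c$, a fixed set of prompts is answered wrongly forever, even from a clean corpus and an arbitrarily large first model. No scale path reduces error at an exponential rate better than $g_c^{-t}$. Above the limit, the residual error follows a power law in the scale of the *first* model, and we compute its exponent. Finally, we give a necessary and sufficient condition on scale and audit budgets for curation to undo pollution, optimizing over all curation policies.

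## 1 INTRODUCTION

The errors of a small model do not disappear when the model is retired. Some have entered the corpus, where later models meet them as evidence (Shumailov et al., 2024). A natural hope is that larger models will remove them.

Anonymous (2026) examined this hope in a planar dynamical system for adoption and evidence dilution. They found a critical curation rate, and parameters for which an early increase in scale leads to a clean corpus while a late one does not. In their model the learner is a postulated function $\Phi(s,z)$, giving quality at scale $s$ and dilution $z$, which is non-decreasing in $s$. Their experiment uses an actual learner, but at a single scale.

For an actual learner, the postulate is open to doubt. Suppose that false answers form the majority on a narrow band of prompts. A coarse model corrects part of the band by generalizing from its surroundings. A fine model resolves the band and reproduces it. Scale thus reduces the errors a model creates, and also reduces its ability to remove the errors it inherits.

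This leads to our question: *For an actual learning rule, which paths of scale and curation undo pollution?*

**Related work.** General convergence theorems show that fresh real data stabilize retraining when each model reproduces its training distribution (Wang et al., 2026; Hardt, 2026). In these results a more accurate learner does no harm. With hard labels, repeated empirical risk minimization over a fixed class can stall, while algorithms that consult earlier models succeed (Amin et al., 2026; Wang & Zhang, 2026). To our knowledge, no earlier result determines how the growth of model capacity decides between these outcomes. Our proofs use ideas from threshold dynamics and from nucleation theory. Section A gives details.

**Our contributions.** We adopt the experimental protocol of Anonymous (2026): fresh training, greedy decoding, partial turnover, and audit-and-repair. We couple it to their adoption law and let scale grow without bound (Section 2).

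We first prove a sharp speed limit for every learner in our class (Theorem 1). It does not depend on the target, and it determines the best exponential rate of improvement over all scale paths. In particular, a path that uses a larger model in every generation after the first can be permanently worse. If two paths stop at the same scale, the one that arrives earlier can need exponentially longer to recover (Corollary 1).

We then compute the scaling law of the permanent error (Theorem 2). Its exponent is the same for all differentiable learners in the class.

Finally, we characterize when curation succeeds by the divergence of a single series (Theorem 3). If it diverges, randomly placed audits undo pollution. If it converges, a curator who knows the location of every error still cannot.

## 2 MODEL

Prompts are uniform on the torus $\mathcal X=\mathbb R^d/\mathbb Z^d$, with $d\ge2$. We write $|\cdot|$ for the volume of a set and $B(a,r)$ for an open ball. Answers are binary, and the correct answer at $x$ is $1_G(x)$. Throughout, the target $G$ is a nonempty open set with $C^2$ boundary, contained in a ball of radius $1/8$.

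In generation $t$, a fraction $w_t(x)$ of the records at $x$ give answer 1. The *dilution* at $x$ is $z_t(x)=|w_t(x)-1_G(x)|$. Its integral $Z_t$ is the total variation distance between the corpus and the ideal evidence distribution.

**Scale and the learner.** A learner of scale $s$ has resolution $h=s^{-1/d}$, as in the resolution-limited account of neural scaling laws (Sharma & Kaplan, 2022; Bahri et al., 2024). A *scale path* is a non-decreasing sequence $(s_t)$. We always take $h_0\le h_*$, where the constant $h_*$ depends only on the learner and is fixed in Lemma 3.

Let $\mathbb B$ be the open unit ball. The *window* of $w$ at $x$ is the function $v\mapsto w(x+hv)$ on $\mathbb B$. The learner applies a real-valued functional $S$ to the window to obtain its *score* at $x$.

**Assumption 1 (Monotone local learner).** *For measurable $w:\mathbb B\to[0,1]$, we have $S[1-w]=-S[w]$, and $S[w\circ O]=S[w]$ for orthogonal $O$. There are $\Lambda\ge1$ and a bounded, radial, non-increasing probability density $K$, positive exactly on $\mathbb B$, such that*
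$$\Lambda^{-1}\!\int K(w-w')\ \le\ S[w]-S[w']\ \le\ \Lambda\!\int K(w-w')\qquad\text{whenever } w\ge w'. \tag{1}$$

Thus the learner favors no label or direction, and each nearby record pushes the score toward its own label. Only Theorem 2 and Proposition 1 use the next assumption. Write $H_y=\{v:v_1<y\}$.

**Assumption 2 (Differentiability).** *For some bounded continuous $K^\circ$ on $\mathbb B$,*
$$S[w]=\int_{\mathbb B} K^\circ(w-1_{H_0})+o\big(\|w-1_{H_0}\|_{L^1(\mathbb B)}\big).$$

Two families satisfy both assumptions.

- *Kernel smoothers:* $S[w]=\int Kw-\frac12$, with $K$ continuous on $\mathbb B$. Constant $K$ gives the population form of nearest-neighbor voting.
- *Deep networks:* $f_0=2w-1$, $f_i=\phi_i(K_i*f_{i-1})$, and $S[w]=f_I(0)$. The $\phi_i$ are odd $C^2$ functions with positive derivative. The $K_i$ are Lipschitz, radial, non-increasing densities whose support radii sum to 1. The mean value theorem gives (1) with $K=K_1*\dots*K_I$, and the chain rule gives Assumption 2.

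**Deployment.** Model $t$ answers 1 on a measurable set $F_t$. We require only that
$$\{\text{score}>h_t^2\}\subseteq F_t\subseteq\{\text{score}\ge-h_t^2\}. \tag{2}$$
Its error set is $W_t=F_t\triangle G$. Our results hold for every choice allowed by (2).

This tolerance covers finite samples. In either family, suppose the first convolution has a Lipschitz kernel and is estimated from $Cs_t^4\log(s_t(t+2)/\epsilon)$ independent records. Each summand is $O(s_t)$ and is $O(s_t/h_t)$-Lipschitz in $x$. Hoeffding's inequality on a net then gives (2) for all $t$ with probability at least $1-\epsilon$.

**Substitution and curation.** Each generation replaces a fraction $\beta\in(0,1]$ of the corpus. The model writes a share $u_t$ of the new records, and the rest are correct. A fraction $m_t(x)\in[0,1]$ of the records at $x$ is then audited and repaired:
$$w_{t+1}=(1-m_t)\big[(1-\beta)w_t+\beta u_t1_{F_t}+\beta(1-u_t)1_G\big]+m_t1_G. \tag{3}$$
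Equivalently, $z_{t+1}=(1-m_t)[(1-\beta)z_t+\beta u_t1_{W_t}]$.

**Adoption.** The adoption law of Anonymous (2026), in discrete time, is
$$u_{t+1}=u_t+\kappa A(1-|W_t|)(1-u_t)-\lambda u_t. \tag{4}$$
Here $A\ge0$ is continuous and non-decreasing, $\lambda$ and $\kappa A(1)$ are positive, and their sum is at most 1. We start from the clean state
$$z_0=0,\qquad u_0=u^*:=\frac{\kappa A(1)}{\lambda+\kappa A(1)}<1.$$
All pollution is therefore created by the models.

**Reduced dynamics.** Under *uniform curation*, $m_t\equiv\mu\in[0,1)$. Put
$$\alpha=(1-\mu)(1-\beta),\qquad b=(1-\mu)\beta u^*,\qquad \omega_j=b\alpha^{j-1},\qquad \bar z=\sum_{j\ge1}\omega_j<1.$$
With $\omega_{t,j}=\omega_ju_{t-j}/u^*$, iterating (3) gives
$$\boxed{\,w_t=\Big(1-\sum_{j=1}^t\omega_{t,j}\Big)1_G+\sum_{j=1}^t\omega_{t,j}1_{F_{t-j}}.\,} \tag{5}$$
The number $\bar z$ is the long-run share of unaudited model-written records at adoption $u^*$.

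## 3 THEORETICAL RESULTS

**Two boundary cases.** If $\bar z<1/2$, correct records are in the majority everywhere. For small $h_t$, the learner is then right at distance more than $h_t$ from $\partial G$, so the error vanishes along every unbounded scale path.

Speed is also harmless for a kernel smoother that samples its answer from the smoothed label frequency. Its error is at most $Z_t+Ch_t$, so $Z_{t+1}\le(\alpha+b)Z_t+Ch_t$, where $\alpha+b<1$. We therefore consider greedy decoding with $\bar z>1/2$.

**The critical speed.** Imagine that the boundary is flat and that successive models have misplaced it by amounts shrinking by a factor $g$. At depth $yh$ inside the target, where the next model would place the boundary if this continued, the score is
$$Q(g,y)=S\Big[(1-\bar z)1_{H_y}+\sum_{j\ge1}\omega_j1_{H_{-(g^j-1)y}}\Big].$$
A positive score means that correction keeps pace. Define
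$$g_c=\sup\{g\ge1:\ Q(g,y)>0\text{ for some }y>0\}. \tag{6}$$

**Theorem 1 (Speed limit for scaling).** *Suppose Assumption 1 holds, curation is uniform, and $\bar z>1/2$. Then $1<g_c\le2$, and the following hold for every target.*

*(a) Let $1\le g<g_c$. If $s_0$ is large enough and $h_t/h_{t+1}\le g$ for all $t$, then $|W_t|\le Ch_t$ for all $t$. Hence $|W_t|\to0$ and $Z_t\to0$ if $s_t\to\infty$.*

*(b) Let $g>g_c$. If $s_0$ is large enough and $h_t/h_{t+1}\ge g$ for all $t$, then some set $N$ of positive volume lies in $W_t$ for every $t$, and $\liminf_t Z_t\ge|N|/2$.*

*(c) Every scale path satisfies $\limsup_t|W_t|^{1/t}\ge1/g_c$.*

*The constant $C$ and the required size of $s_0$ depend only on $g$, the target, the learner, and the model parameters.*

By (a) and (c), the infimum of $\limsup_t|W_t|^{1/t}$ over all paths is exactly $1/g_c$. By (b), refining faster than this produces an error floor.

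*Proof sketch (see Appendix B.4).* A model of resolution $h$ rounds off a convex part of the target by a depth of order $h^2$. Its answers enter the corpus, and we show that this depth cannot then shrink at an exponential rate better than $g_c^{-t}$. If $h_t$ shrinks faster, the inherited error eventually becomes wider than the window. From then on, model $t$ moves the boundary by at most $h_t$, and the remaining moves sum to less than the gap. Below the limit, the error stays within a fixed multiple of $h_t$. Comparison with balls reduces both directions to (6) and needs no regularity of the learned sets. □

**The same eventual scale.** The effect remains when scale is capped.

**Corollary 1.** *In the setting of Theorem 1, fix $1<g_-<g_c<g_+$ and a large $s_0$. Consider the paths $h_t^\pm=\max(h_0g_\pm^{-t},h_{\min})$. As $h_{\min}\to0$, the slower path has error $O(h_{\min})$ after $O(\log(1/h_{\min}))$ generations. The faster path has error at least $c$ for its first $c/h_{\min}$ generations, where $c>0$ does not depend on $h_{\min}$.*

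**The size of the permanent error.** Define
$$g_0=\frac1{\alpha+b}=\frac1{(1-\mu)\big(1-\beta(1-u^*)\big)}.$$

**Theorem 2 (Path-dependent scaling law).** *Add Assumption 2 to the setting of Theorem 1. Then $g_0\le g_c$. Fix $g>g_c$ and let $h_t=h_0g^{-t}$. As $s_0\to\infty$, the lower and upper limits in $t$ of both $|W_t|$ and $Z_t$ are*
$$s_0^{-\theta/d+o(1)},\qquad\text{where}\quad\theta=2+\frac{\log g_0}{\log(g/g_0)}.$$

The long-run error is set by the scale at first deployment, although scale tends to infinity. Faster growth gives a strictly worse exponent.

**The race between scale and curation.** Now let the curator decide where to audit. A *policy* with budgets $(\mu_t)$ chooses random functions $m_t$ with $\mathbb E\int m_t\le\mu_t$. It may use the target and the whole history.

To represent earlier pollution, we use the late switch of Anonymous (2026). Under a *delay* $T$, generations before $T$ run at scale $s_0$ without audits, and generations $t\ge T$ use $s_t$ and $\mu_t$. Let
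$$R_t=\min\Big(1,\ \sum_{k\ge t}s_k^{-1/d}\Big),$$
and consider the series
$$\boxed{\ \sum_t\mu_t\,s_t\,R_t^{\,d}.\ } \tag{7}$$

**Theorem 3 (Scaling–curation law).** *Suppose Assumption 1 holds, $u^*>1/2$, $s_t\to\infty$, and $\sup_ts_{t+1}/s_t<\infty$.*

*(a) If (7) diverges, there is a policy under which $|W_t|\to0$ and $Z_t\to0$ almost surely, for every target and every delay. It chooses where to audit without looking at the target or the corpus.*

*(b) If (7) converges, take any target of small enough volume and any $\epsilon\in(0,1)$. For all large delays and every policy, $|\bigcup_tF_t|\le\epsilon|G|$ with probability at least $1-\epsilon$. On this event, a fraction at least $1-\epsilon$ of the target is never answered correctly.*

The proof is in Appendix B.6. Up to constants, a budget $\mu_t$ cleans $\mu_ts_t$ windows. Later models spread each correction over a distance of order $R_t$, and can spread it no farther.

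For exponential scaling, the criterion is $\sum\mu_t=\infty$. For $s_t\asymp t^p$ with $p>0$, it is $\sum\mu_tt^{\min(p,d)}=\infty$, which an arbitrarily small total budget can meet. Placement also matters. Above the speed limit, uniform audits at a constant rate fail by Theorem 1(b), while clustered audits at rate $1/t$ succeed.

## 4 AN EXPLICIT EVIDENCE ECOLOGY

For kernel smoothers, the speed limit has bounds that depend on neither the kernel nor the dimension.

**Proposition 1.** *For a kernel smoother with $\bar z>1/2$, we have $g_0\le g_c\le g_1$, where $g_1\in(1,2)$ solves $\sum_j\omega_j\min(g_1^j,2)=1$. If $\beta=1$, then $g_c=1/((1-\mu)u^*)$.*

With full turnover, the critical uniform curation rate along $h_t=h_0g^{-t}$ is therefore
$$\mu_c(g)=\Big(1-\frac1{u^*\min(g,2)}\Big)_+.$$
It rises with the speed of scaling. By comparison, the critical rate in the canonical system of Anonymous (2026) falls with the level of scale.

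Their main experiment uses $\beta=0.2$, $u^*=0.75$ and $\mu=0$. At these values, Proposition 1 gives $1.052<g_c<1.06$. For every kernel smoother with a large first model, refining by 5% per generation leads to the truth, and refining by 6% does not. These figures concern our learners and are not a prediction for their language model.

## 5 CONCLUSION, LIMITATIONS, AND FUTURE WORK

For monotone local learners, inherited errors are removed by generalization, and scaling shortens the range over which generalization acts. This yields a sharp speed limit, a scaling law for the error left above it, and an exact condition for curation to succeed.

Our model has binary answers, uniform prompts, greedy decoding, and a corpus treated as a population. We do not claim that transformers satisfy Assumption 1. Theorem 1 does not decide convergence at exactly $g_c$, or along paths that alternate across it. Extensions to positive temperature and to learned representations remain open.

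## A DETAILED RELATION TO PRIOR WORK

**Scaling and pollution.** The timing question, the adoption law and the corpus protocol are due to Anonymous (2026). Their timing theorem exhibits one configuration of a postulated system. Our thresholds are derived from learning rules and hold for whole classes of learners and targets. Dohmatob et al. (2025) show that larger regression models can amplify the harm of a given synthetic source. Here the source is produced by the scale path itself.

**Stability of retraining.** For accumulating data, Wang et al. (2026) prove convergence with an exponent equal to the smaller of the learner's own exponent and the real-data share. Hardt (2026) proves convergence for a broad family of affine retraining maps. Taori & Hashimoto (2023) connect stability to sampling-like behavior. Our second boundary case belongs to this line. Theorem 1 shows that, with greedy decoding, a learner that outruns the real data can stop improving altogether.

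**Hard labels.** Amin et al. (2026) identify the synthetic share $1/2$ as a point beyond which repeated empirical risk minimization can stall. Their example uses a fixed class and an atom missed by the first sample. Our failure occurs for every target with unlimited samples, and the same learner avoids it by growing more slowly. Their positive results, and those of Wang & Zhang (2026), use earlier models and the generation of each record. Our learner sees only the pooled corpus. Correction of pseudo-labels through neighboring inputs also underlies the analysis of Wei et al. (2021).

**Threshold dynamics and nucleation.** Alternating convolution and thresholding is the scheme of Merriman et al. (1994). Comparison with balls and half-spaces, and the displacement of order $h^2$ due to curvature, are standard there (Ishii et al., 1999). Our axioms are in the spirit of Alvarez et al. (1993). On finite graphs the scheme is pinned when its time step is small (van Gennip et al., 2014). Our domain has no lattice, and the obstacle is the output of earlier models. Theorem 3 draws on growth from large seeds (Gravner & Griffeath, 1993) and on Kolmogorov's (1937) Poisson covering calculation. Finally, Theorem 1 resembles conditions on cooling schedules (Hajek, 1988), but its mechanism involves no noise.

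## B PROOFS FOR SECTIONS 3 AND 4

### B.1 Preliminaries

Applying (1) to $w$ and to $w'$, each against $\min(w,w')$, gives
$$S[w]-S[w']\le\Lambda\int K(w-w')_+-\Lambda^{-1}\int K(w'-w)_+. \tag{8}$$
So $S$ is monotone, is continuous in $L^1$, and ignores null sets. By symmetry, $S[w]=0$ if $w(-v)=1-w(v)$ almost everywhere. Hence
$$S[\tfrac12]=S[1_{H_0}]=S[\tfrac12(1_{H_y}+1_{H_{-y}})]=0,\qquad w\le\tfrac12-\delta\ \Rightarrow\ S[w]\le-\delta/\Lambda. \tag{9}$$

Let $k$ be the density of $v_1$ under $K$, and put $\psi(y)=\int_0^yk$. The function $k$ is bounded, even, non-increasing in $|y|$, and positive on $(-1,1)$. Thus $\psi$ is concave on $[0,\infty)$, and there $\frac12\min(y,1)\le\psi(y)\le k(0)y$.

When comparing with a ball centered at $a$, we rotate the window at $x$ so that $x-a$ points along the first axis. If $r=|x-a|>0$ and $r+h\le1/2$, then for $v\in\mathbb B$,
$$r+hv_1\le|x+hv-a|\le r+hv_1+\frac{h^2}{2r}. \tag{10}$$

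Equation (4) can be rewritten as
$$u^*-u_{t+1}=(1-\lambda-\kappa A(1))(u^*-u_t)+\kappa\big(A(1)-A(1-|W_t|)\big)(1-u_t). \tag{11}$$
It has three consequences. First, $u_t\le u^*$ always. Second, $u^*-u_t$ is uniformly small as long as all earlier errors are small. Third, $u_t\to u^*$ if $|W_t|\to0$.

Sections B.2–B.5 assume uniform curation and $\bar z>1/2$.

### B.2 The flat boundary

For $J\ge1$ and $\eta\in(0,\frac12]$, put $\omega_j'=(1-\eta)\omega_j1_{j\le J}$ and $\Omega=\sum_j\omega_j'$. Define $Q'$ like $Q$, with $(\omega_j',\Omega)$ in place of $(\omega_j,\bar z)$. Increasing $J$ or decreasing $\eta$ can only lower $Q'$.

**Lemma 1.** *We have $1<g_c\le2$. For each $\gamma>g_c$, there are $J$, $\eta$ and $\delta>0$ such that $\Omega>1/2$ and $Q'(\gamma,y)\le-\delta\min(y,1)$ for all $y>0$.*

*Proof.* By (8), $Q(g,y)$ is continuous and non-increasing in $g$. Comparison with $1_{H_0}$ gives $Q(1,1)\ge(1-\bar z)/(2\Lambda)>0$, so $g_c>1$. For $g\ge2$, the profile defining $Q$ is at most $\frac12(1_{H_y}+1_{H_{-y}})$. Then $Q\le0$ by (9), so $g_c\le2$.

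Choose $g_c<g'<g''<\gamma$. If $y\ge1/(\gamma-1)$, the profile for $\gamma$ is at most $1-\bar z$ on $\mathbb B$, so $Q(\gamma,y)\le-(\bar z-\frac12)/\Lambda$. For smaller $y$, compare with $Q(g',y)\le0$ and keep only the term $j=1$ of the difference:
$$Q(\gamma,y)\le-\frac{\omega_1}\Lambda\big[\psi((g''-1)y)-\psi((g'-1)y)\big]\le-\frac{\omega_1}\Lambda\,k\Big(\frac{g''-1}{\gamma-1}\Big)(g''-g')\,y.$$
Hence $Q(\gamma,y)\le-2\delta\min(y,1)$ for all $y$, for some $\delta\in(0,1]$.

It remains to truncate. By (1),
$$Q'(\gamma,y)-Q(\gamma,y)\le\Lambda\sum_j(\omega_j-\omega_j')\min\big(1,k(0)\gamma^jy\big).$$
If $\sum\omega_j\gamma^j<\infty$, the right side is at most $\delta\min(y,1)$ for large $J$ and small $\eta$, as required.

Otherwise, choose $J_0$ with $(4\Lambda)^{-1}\sum_{j\le J_0}\omega_j(\gamma^j-1)\ge\Lambda k(0)+1$. For $J\ge J_0$ and $y\le\gamma^{-J_0}$, applying (8) with $w'=1_{H_0}$ gives
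$$Q'(\gamma,y)\le\Lambda k(0)y-\Lambda^{-1}\sum_{j\le J_0}\frac{\omega_j}2\cdot\frac{(\gamma^j-1)y}2\le-y.$$
For $y\ge\gamma^{-J_0}$, it suffices to take $\Lambda(\bar z-\Omega)\le\delta\gamma^{-J_0}$. In both cases we can also arrange $\Omega>1/2$. □

### B.3 Comparison with balls

Fix $\ell\le1/8$ such that $G$ has interior and exterior tangent balls of radius $\ell$ at every boundary point. Put $L=1/4$. Viewing $G$ as a subset of $\mathbb R^d$, let $\mathcal C=\{a:G\subseteq B(a,L)\}$. We track the *depth* of the errors and the *erosion* of the target:
$$D_t=\sup_{x\in W_t}\operatorname{dist}(x,\partial G),\qquad E_t=\inf_{x\in F_t,\ a\in\mathcal C}\big(L-|x-a|\big).$$
The empty supremum is 0 and the empty infimum is $\infty$.

**Lemma 2.** *We have $|W_t|\le CD_t$. For each $e>0$, there is a set $N_e$ with $|N_e|\ge c\min(e,\ell)$ such that $N_e\subseteq W_t$ whenever $E_t\ge e$. The constants $c,C>0$ depend only on $G$.*

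*Proof.* The first claim is the volume bound for neighborhoods of a compact $C^2$ hypersurface.

Let $n$ be the outer normal, and put $\Sigma=\{p\in\partial G:p-Ln(p)\in\mathcal C\}$. The set $\mathcal C$ is compact and convex, and contains a ball of radius $1/8$. If $a\in\partial\mathcal C$, the sphere of radius $L$ about $a$ touches $\partial G$ at some $p$, and then $a=p-Ln(p)$. So a Lipschitz image of $\Sigma$ covers $\partial\mathcal C$, and $\Sigma$ has positive area.

Take $N_e=\{p-\tau n(p):p\in\Sigma,\ 0<\tau<\min(e,\ell/2)\}$. This parametrization is injective, with Jacobian at least $2^{1-d}$, which gives the volume bound. Each point of $N_e$ lies in $G$, at distance more than $L-e$ from some $a\in\mathcal C$. It is therefore outside $F_t$ when $E_t\ge e$. □

**Lemma 3 (Every model erodes the target).** *There are $c_0,h_*>0$, depending only on the learner, such that $E_t\ge c_0h_t^2$ for all $t$ whenever $h_0\le h_*$.*

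*Proof.* We require $c_0\le1/16$, $h_*\le1/8$ and $h_*^2<1/(4\Lambda)$. Fix $a\in\mathcal C$. By induction and (5), $w_t\le1_{B(a,L)}$. Write $h=h_t$, and take $x$ with $r=|x-a|\ge L-c_0h^2$. We show that $x\notin F_t$.

If $r\ge L+h$, the window vanishes and (9) applies. Otherwise $2r\in[\frac14,1]$, and $x+hv\in B(a,L)$ implies
$$v_1<\frac{L^2-r^2-h^2|v|^2}{2rh}\le h(2c_0-|v|^2).$$
So the window is at most $1_V$, where $V=\{v:v_1<h(2c_0-|v|^2)\}$. The $K$-mass of $V\setminus H_0$ is at most $2k(0)c_0h$. The set $H_0\setminus V$ contains
$$\{-h/8<v_1<0,\ \ \tfrac12\le|(v_2,\dots,v_d)|\le\tfrac34\}.$$
Since $d\ge2$, this has $K$-mass at least $c_1h$, with $c_1>0$ depending only on $K$. By (8), the score is at most $(2\Lambda k(0)c_0-c_1/\Lambda)h$. This is below $-h^2$ once $c_0$ and $h_*$ are small. □

**Lemma 4 (Upper bounds).**

*(i) Suppose $h_t\le\ell/4$, $\gamma\ge1$ and $e_0,\dots,e_t\in(0,\ell/2]$. Suppose also that $D_{t-j}\le e_{t-j}\le\gamma^je_t$ for $1\le j\le t$. Put $C_1=1+2\Lambda k(0)/\ell$. If $Q(\gamma,e_t/h_t)>C_1h_t$, then $D_t\le e_t$.*

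*(ii) Fix $J_1$ with $\sum_{j>J_1}\omega_j\le1/4$. Then $D_t\le h_t+\max_{1\le j\le\min(J_1,t)}D_{t-j}$, where the empty maximum is 0. In particular, $D_t\le\sum_{i\le t}h_i$.*

*Proof.* (i) Let $x\in G$ have distance more than $e_t$ from $\partial G$. There is a ball $B(a,\ell)\subseteq G$ with $|x-a|\le\ell-e_t$: take $a=x$ if possible, and otherwise use the tangent ball at the nearest boundary point. By hypothesis, $B(a,\ell-e_{t-j})\subseteq F_{t-j}$.

Put $y=e_t/h_t$ and $\epsilon=2h_t/\ell$. In the window at $x$, the set $G$ contains $\mathbb B\cap H_{y-\epsilon}$, and $F_{t-j}$ contains $\mathbb B\cap H_{-(\gamma^j-1)y-\epsilon}$. This follows from (10) if $|x-a|\ge\ell/4$. Otherwise the whole window lies in all the balls.

Insert these bounds into (5). Replacing $\omega_{t,j}$ by the larger $\omega_j$, including for $j>t$, moves weight to smaller half-spaces and only lowers the bound. The shift by $\epsilon$ costs at most $\Lambda k(0)\epsilon$. So the score is at least $Q(\gamma,y)-\Lambda k(0)\epsilon>h_t^2$, and $x\in F_t$. For points outside $G$, exchange the labels and use exterior balls.

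(ii) If $x$ is farther from $\partial G$ than the stated bound, then $B(x,h_t)$ lies on one side of $\partial G$ and misses the last $J_1$ error sets. Hence $z_t\le1/4$ on this ball. By (9) and symmetry, the score has the correct sign and magnitude at least $1/(4\Lambda)>h_t^2$. □

**Lemma 5 (Lower bounds).** *Fix $J,\eta$ with $\Omega>1/2$, and fix $\delta>0$. Let $t\ge J$ and $e>0$. Suppose that $u_{t-j}\ge(1-\eta)u^*$ for $1\le j\le J$, and that $h_t$ is small enough in terms of $\delta$, $\Omega$ and the learner. Then $E_t\ge e$ under either of these conditions:*

*(i) $E_{t-j}\ge\gamma^je$ for $1\le j\le J$, and $Q'(\gamma,e/h_t)\le-\delta\min(e/h_t,1)$;*

*(ii) $E_{t-j}\ge e+h_t$ for $1\le j\le J$.*

*Proof.* Fix $a\in\mathcal C$. By Lemma 3, every set in (5) lies in $B(a,L)$. Since $\omega_{t,j}\ge\omega_j'$,
$$w_t\le(1-\Omega)1_{B(a,L)}+\sum_{j\le J}\omega_j'1_{F_{t-j}}.$$
Take $x$ with $|x-a|>L-e$. We must show that $x\notin F_t$. We may assume $|x-a|<L+h_t$, since otherwise the window vanishes.

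Under (i), Lemma 3 already gives the claim if $e\le c_0h_t^2$. Otherwise, (10) bounds the window by the profile defining $Q'(\gamma,e/h_t)$. The score is then at most $-\delta c_0h_t<-h_t^2$.

Under (ii), $B(x,h_t)$ misses $F_{t-1},\dots,F_{t-J}$. The window is at most $1-\Omega$, and the score is at most $-(\Omega-\frac12)/\Lambda<-h_t^2$. □

As long as the conditions on adoption and resolution hold, induction on (ii) gives, for $T\ge J$,
$$\min_{T-J<i\le T}E_i\ge e\quad\Longrightarrow\quad E_t\ge e-\sum_{i=T+1}^th_i\qquad(t>T). \tag{12}$$

### B.4 Proof of Theorem 1 and Corollary 1

The bounds on $g_c$ are in Lemma 1.

*Part (a).* Since $g<g_c$ and $Q$ is non-increasing in $g$, some $y$ has $Q(g,y)>0$. Take $h_0$ so small that $h_0\le\ell/4$, $yh_0\le\ell/2$ and $C_1h_0<Q(g,y)$. Lemma 4(i), with $\gamma=g$ and $e_t=yh_t$, gives $D_t\le yh_t$ by induction. Lemma 2 then bounds $|W_t|$. The claim on dilution follows from $Z_{t+1}\le\alpha Z_t+b|W_t|$.

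*Part (b).* Choose $\gamma\in(g_c,g)$, and take $J,\eta,\delta$ from Lemma 1. Lemmas 2 and 4(ii) give $|W_t|=O(h_0)$ uniformly in $t$. For small $h_0$, (11) therefore gives $u_t\ge(1-\eta)u^*$ for all $t$.

Put $e_t=c_0h_J^2\gamma^{-t}$. Lemma 3 gives $E_t\ge e_t$ for $t<J$, and Lemma 5(i) extends this to all $t$. Since $\sum_{i>T}h_i=O(g^{-T})$ and $g>\gamma$, some $T\ge J$ satisfies $\sum_{i>T}h_i\le e_T/2$. By (12), $E_t\ge e_T/2$ for every $t$.

Take $N=N_{e_T/2}$ from Lemma 2. It lies in every $W_t$. For $t\ge J$, we have $z_t\ge\Omega>1/2$ on $N$.

*Part (c).* The claim is immediate unless $|W_t|\to0$. In that case $u_t\to u^*$, and $h_t\to0$ by Lemmas 2 and 3. Fix $\gamma>g_c$, and take $J,\eta,\delta$ from Lemma 1. The conditions on adoption and resolution in Lemma 5 hold from some generation $T$ on.

Lemma 3 gives $E_t\ge c_0h_{T+J}^2\gamma^{-(t-T)}$ for $T\le t<T+J$, and Lemma 5(i) extends this to all $t\ge T$. By Lemma 2, $\limsup_t|W_t|^{1/t}\ge1/\gamma$. Let $\gamma\downarrow g_c$. □

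*Proof of Corollary 1.* Part (a) covers the slower path. For the faster path, take $T$ and $e_T$ from the proof of (b) for the uncapped path. For small $h_{\min}$, the cap changes nothing through generation $T$, and it raises each later $h_i$ by at most $h_{\min}$.

For $t\le e_T/(4h_{\min})$, we still have $\sum_{i\le t}h_i=O(h_0)$, so the adoption bound holds. Then (12) gives $E_t\ge e_T/4$, and Lemma 2 applies. □

### B.5 Proof of Theorem 2 and Proposition 1

*Linearization.* Let $k^\circ(y)$ be the integral of $K^\circ$ over the slice $\{v_1=y\}$ of $\mathbb B$. It is bounded, and continuous at 0. Assumption 2 gives $S[1_{H_y}]=k^\circ(0)y+o(y)$, so $k^\circ(0)>0$ by (1).

As a function of $v_1$, the profile defining $Q(\gamma,y)$ differs from $1_{H_0}$ by
$$(1-\bar z)1_{[0,y)}-\sum_j\omega_j1_{[-(\gamma^j-1)y,\,0)}.$$
If $\sum\omega_j\gamma^j<\infty$, this has $L^1$ norm $O(y)$. Assumption 2 and dominated convergence give
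$$\lim_{y\downarrow0}\frac{Q(\gamma,y)}y=k^\circ(0)\Big(1-\sum_j\omega_j\gamma^j\Big). \tag{13}$$
The same formula holds for $Q'$ with weights $\omega_j'$, for every $\gamma\ge1$. Since $\sum_j\omega_jg_0^j=bg_0/(1-\alpha g_0)=1$, the limit is positive for $\gamma<g_0$. Hence $g_0\le g_c$.

For $1<\gamma<g$, put $\theta(\gamma)=2+\log\gamma/\log(g/\gamma)$. Below, implied constants do not depend on $h_0$. We use the implication
$$(g/\gamma)^T\asymp1/h_0\quad\Longrightarrow\quad h_0^2\gamma^{-T}\asymp h_T\asymp h_0^{\theta(\gamma)}. \tag{14}$$

*Upper bound.* Fix $\gamma\in(1,g_0)$. By (13), there are $\delta,y_0>0$ with $Q(\gamma,y)\ge\delta y$ for $y\le y_0$. Put $e_t=(2C_1/\delta)h_0^2\gamma^{-t}$, and let $T$ be the last generation with $e_T\le y_0h_T$. Then (14) applies.

For $t\le T$, we have $Q(\gamma,e_t/h_t)\ge2C_1h_0$, so Lemma 4(i) gives $D_t\le e_t$. For $t>T$, Lemma 4(ii) gives
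$$D_t\le e_{T-J_1}+\sum_{i>T}h_i=O\big(h_0^{\theta(\gamma)}\big).$$

*Lower bound.* Fix $\gamma\in(g_0,g)$ and $\tilde\gamma\in(g_c,g)$. Choose $J,\eta$ so that Lemma 1 holds for $\tilde\gamma$ and $\sum_j\omega_j'\gamma^j>1$. After decreasing $\delta$, (13) gives $y_0\in(0,1]$ with $Q'(\gamma,y)\le-\delta y$ for $y\le y_0$. Adoption is controlled as in Theorem 1(b).

Put $e_t=c_0h_J^2\gamma^{-t}$, and let $T$ be the last generation with $e_T\le y_0h_T$. Again (14) applies. Lemmas 3 and 5(i) give $E_t\ge e_t$ for $t\le T$.

Now put $\tilde e_t=e_T\tilde\gamma^{-(t-T+J)}$. We have $E_t\ge e_T\ge\tilde e_t$ for $T-J\le t\le T$. Lemma 5(i), applied with $\tilde\gamma$, gives $E_t\ge\tilde e_t$ for all later $t$.

Since $\tilde e_T\asymp h_T$ and $\tilde\gamma<g$, some $T'\ge T$ with $T'-T=O(1)$ satisfies $\sum_{i>T'}h_i\le\tilde e_{T'}/2$. By (12),
$$E_t\ge\tilde e_{T'}/2\asymp h_0^{\theta(\gamma)}\qquad(t\ge T').$$

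Lemma 2 transfers both bounds to $|W_t|$. They pass to $Z_t=\sum_j\omega_{t,j}|W_{t-j}|$, because $\omega_j'\le\omega_{t,j}\le\omega_j$. Letting $\gamma\to g_0$ from each side proves Theorem 2. □

*Proof of Proposition 1.* The lower bound was just proved. For a kernel smoother,
$$Q(g,y)=(1-\bar z)\psi(y)-\sum_j\omega_j\psi((g^j-1)y).$$
Concavity and monotonicity give $\psi(\xi y)\ge\min(\xi,1)\psi(y)$ for $\xi\ge0$. Hence
$$Q(g,y)\le\psi(y)\Big[1-\sum_j\omega_j\min(g^j,2)\Big],$$
so $g_c\le g_1$. If $\beta=1$, then $\alpha=0$ and $g_0=g_1=1/b$. □

### B.6 Proof of Theorem 3

Under any policy, $u_t\le u^*$, and so $z_t\le u^*$ everywhere.

**Lemma 6 (Clean regions spread).** *There is $\sigma\in(0,\frac12]$ such that the following holds for small $h_t$. Suppose $h_t/\sigma\le r\le1/8$, the function $1_G$ is constant on $B(p,r+2h_t)$, and $z_t\le\sigma$ on $B(p,r)$. Then model $t$ is correct on $B(p,r+\sigma h_t)$.*

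*Proof.* By symmetry, assume the correct answer is 1. Take $x\in B(p,r+\sigma h_t)$. In the window at $x$, the ball $B(p,r)$ contains $\mathbb B\cap H_{-2\sigma}$. This is clear if $|x-p|\le r-h_t$. Otherwise $|x-p|\ge h_t/(2\sigma)$, and it follows from (10).

The window is therefore at least
$$(1-\sigma)1_{H_{-2\sigma}}+(1-u^*)(1-1_{H_{-2\sigma}}).$$
As $\sigma\to0$, the score of this profile tends to a limit of at least $(1-u^*)/(2\Lambda)$, by (1) and (9). Fix $\sigma$ so that the score is positive. It exceeds $h_t^2$ when $h_t$ is small. □

*Part (a).* Let $v_d=|\mathbb B|$. In generation $t$, draw an independent Poisson process of centers with intensity $\mu_ts_t\sigma^d/v_d$. Fully audit the ball of radius $h_t/\sigma$ about each center. The expected audited volume is at most $\mu_t$.

Fix $J\ge1$ with $(1-\beta)^J\le\sigma$. Fix $x\notin\partial G$, and $\tau\in(0,1/16]$ such that $1_G$ is constant on $B(x,4\tau)$. Take $t$ after the delay, so large that Lemma 6 applies and $h_t/\sigma\le\tau$. Suppose a center $p$ of generation $t$ lies within $\tau$ of $x$.

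Assume that $z_i\le\sigma$ on $B(p,r)$ for some $i>t$ and some $r\in[h_t/\sigma,2\tau]$. Wherever the model is correct, dilution is multiplied by at most $1-\beta$. By Lemma 6 and induction, every model $i'\ge i$ is therefore correct on $B(p,r+\sigma h_{i'})$. Consequently $z_{i+J}\le\sigma$ on $B(p,r+\sigma h_{i+J})$.

The audit supplies this assumption with $i=t+1$ and $r=h_t/\sigma$. Iterating, the radius of permanent correctness either exceeds $\tau$ or increases to
$$\frac{h_t}\sigma+\sigma\sum_{n\ge1}h_{t+1+nJ}\ \ge\ \frac\sigma{J+1}\sum_{i\ge t}h_i.$$
Put $c=\min(\tau,\sigma/(J+1))$. It follows that $x$ is eventually always answered correctly if, for some large $t$, a center of generation $t$ falls in $B(x,cR_t)$.

The numbers of such centers are independent Poisson variables with means $(c\sigma)^d\mu_ts_tR_t^d$. The means have infinite sum, so such a center exists almost surely. Since $\partial G$ is null, Fubini's theorem and bounded convergence give $|W_t|\to0$ almost surely. Finally, $Z_{t+1}\le(1-\beta)Z_t+\beta|W_t|$ gives $Z_t\to0$.

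*Part (b).* Fix $u_-\in(\frac12,u^*)$, and $J$ with
$$\Omega:=u_-\big(1-(1-\beta)^J\big)>\tfrac12.$$
Put $\delta=(\Omega-\frac12)/(2\Lambda^2)$. Take $|G|$ so small that $\Lambda\|K\|_\infty s_0|G|\le1/(4\Lambda)$, and that errors of at most $2|G|$ keep adoption above $u_-$ in (11). Let the delay be $T\ge J$.

Before generation $T$, the bound $w_t\le1_G$ and (8) make every score at most $-1/(2\Lambda)+1/(4\Lambda)<-h_0^2$. By induction, $F_t=\emptyset$ for $t<T$.

We next bound the region that audits can reach. For $t\ge T$, define
$$M_t=\sum_{j=1}^Jm_{t-j},\qquad Y_t=\Big\{x:\int K(v)M_t(x+h_tv)\,dv\ge\delta\Big\},$$
$$U_t=\bigcup_{i=T}^t\Big\{x:\operatorname{dist}(x,Y_i)\le\sum_{n=i+1}^th_n\Big\},\qquad U=\bigcup_{t\ge T}U_t.$$
Each $x\in Y_t$ satisfies $\int_{B(x,h_t)}M_t\ge\delta/(\|K\|_\infty s_t)$. So a maximal $2h_t$-separated subset of $Y_t$ has at most $\|K\|_\infty s_t\delta^{-1}\int M_t$ points. The balls of radius $2\sum_{i\ge t}h_i$ about these points cover the contribution of $Y_t$ to $U$. Each has volume at most $CR_t^d$ in the torus. Therefore
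$$\mathbb E|U|\le C\sum_{t\ge T}s_tR_t^d\sum_{j=1}^J\mu_{t-j}\le C'\sum_{t\ge T-J}\mu_ts_tR_t^d.$$
The last step uses the bounded ratios $s_{t+1}/s_t$ and the monotonicity of $R_t$. For large $T$, the right side is at most $\epsilon^2|G|$, for every policy. By Markov's inequality, $|U|\le\epsilon|G|$ with probability at least $1-\epsilon$.

On this event, we prove $F_t\subseteq U_t$ by induction on $t\ge T$. Suppose it holds for earlier generations. Their errors are at most $|G|+|U|\le2|G|$, so adoption has stayed above $u_-$.

Take $x\notin U_t$. Then $x\notin Y_t$, and $B(x,h_t)$ misses every earlier $F_i$. On this ball, (3) gives
$$w_{i+1}\le(1-\beta)w_i+\beta(1-u_-)+m_i\qquad(i<t).$$
Iterating $J$ times yields $w_t\le1-\Omega+M_t$ there. By (8) and (9), the score at $x$ is at most
$$-\frac{\Omega-1/2}\Lambda+\Lambda\delta=-\frac{\Omega-1/2}{2\Lambda},$$
which is below $-h_t^2$ for large $T$. Thus $x\notin F_t$, completing the induction. Hence $\bigcup_tF_t\subseteq U$, which has volume at most $\epsilon|G|$. □
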